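# Changepoint detection in the covariance of functional data at Gaussian rates under any proportion of outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study changepoints in the covariance operator of a sequence of independent random functions, of which only a proportion $w$ are inliers. The outliers may be the majority. Their law is arbitrary and unknown, but is the same on both sides of a change. We show that, up to logarithmic factors, their only effect is to rescale time by $w^2$. From any test for clean Gaussian data with a known initial covariance, we construct a distribution-free multiple changepoint procedure that finds the same local changes under contamination (Theorem 3.1). The inliers need not be Gaussian, and only an upper envelope for their covariance is required. It follows that, for every class of local covariance changes, the minimax detection and localization rates under contamination are the rescaled Gaussian rates (Corollary 3.1). For Gaussian inliers and Hilbert–Schmidt separation, an explicit quadratic-time test removes the logarithms (Theorem 3.2). In dimension $d$ it needs order $d$ observations, whereas order $d^2$ are known to be necessary if the outliers may change as well.

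***Keywords—*** Covariance operator, Multiple changepoint, Contamination, Minimax rate

## 1 Introduction

Ramsay and Chenouri (2021) detect changes in the variability of functional data by ranking the curves by depth and maximizing a Kruskal–Wallis statistic. Their guarantee is expressed through a jump in the distribution of the depth, which can vanish when the covariance changes (Remark 3.3). Their evidence for robustness is numerical, and it suggests that robustness costs some accuracy. We ask whether this cost is necessary. Which covariance changes can be found in the presence of outliers, and how precisely?

The existing theory is pessimistic. In Huber's model, small covariance differences are not identifiable (Chen et al., 2018), and larger ones become expensive. A constant Frobenius distance from the identity in dimension $d$ can be detected from order $d$ clean Gaussian observations (Cai and Ma, 2013), but a constant proportion of outliers raises this to order $d^2$ (Diakonikolas and Kane, 2021). Mean testing has a similar gap (Canonne et al., 2023). In these lower bounds, the outliers are chosen to imitate or mask the alternative. The changepoint models of Li and Yu (2021) and Tang et al. (2026) likewise let the outlier law vary in time.

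When outliers come from a persistent mechanism, such as scanner artifacts, it is natural to suppose instead that their law does not change at the changepoint. Rank tests are then valid however many outliers there are; see Cui et al. (2025) for a general construction. Their power is a different matter. The outliers cancel from the difference in means of any bounded score, which is enough when a union bound over all directions of change is affordable. It is not enough when testing is cheaper than estimating the direction. For general distributions, persistent outliers can then have a polynomial cost (Remark 3.2).

Our main result shows that there is no such cost for covariance changes with light-tailed inliers. Suppose that a change can be localized within $r_0$ from $n_0$ clean Gaussian curves with a known initial covariance. Then, up to logarithms, it can be localized within $r_0/w^2$ from $n_0/w^2$ contaminated curves. No structure is assumed on the class of changes, and the factor $w^{-2}$ is necessary for every class. Gaussian results for dense, sparse or low-rank local alternatives, such as those of Cai and Ma (2013), Berthet and Rigollet (2013) and Moen (2024), therefore all have counterparts with no breakdown point.

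The proof extracts a multilinear form from the power function of the Gaussian test. A form of order $q$, evaluated at independent sums, is seldom smaller than $c^q$ times its mean, and a constant factor in sample size repays this loss. The outliers enter with symmetric signs, so they may inflate the form but rarely cancel it. Randomizing its arguments one at a time then produces a ranking of the curves that reveals the change.

Several ingredients are borrowed. The Hermite expansion is standard in the low-degree method (Kunisky et al., 2019). Our small-ball bounds are elementary relatives of the inequality of Carbery and Wright (2001). Hybrid arguments turn tests into predictors in Kothari and Livni (2018). Separating sets and their figure of merit come from Gerber et al. (2023), and classifying a block between two samples is the problem of Gerber and Polyanskiy (2024).

Section 2 gives the model and the procedure. Section 3 states the results, and Appendix A contains the proofs.

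## 2 Methodology

### 2.1 Preliminary assumptions

Let $X_1,\dots,X_n$, with $n\ge10$, be independent elements of a separable Hilbert space $\mathbb H$. This may be a space of multivariate functions, or a Sobolev space if derivatives are to be used. For $0=k_0<k_1<\dots<k_{\ell+1}=n$, the observations with indices in $(k_{j-1},k_j]$ have law $\nu^j$. Put $\Delta_n=\min_j(k_j-k_{j-1})$.

Fix an injective covariance operator $\Gamma$ with eigenpairs $(\omega_i,e_i)$, which we call the *envelope*. We represent $X\in\mathbb H$ by its coordinates $x_i=\langle X,e_i\rangle/\sqrt{\omega_i}$. For matrices and tensors, $\|\cdot\|$ is the Hilbert–Schmidt norm. For random variables, $\|\cdot\|_p$ is the $L^p$ norm.

**Condition 1.** There is $w\in(0,1]$ such that, for each $j\le\ell$,
$$\nu^j=wP_j^-+(1-w)H_j,\qquad \nu^{j+1}=wP_j^++(1-w)H_j ,$$
where $P_j^\pm$ are centered laws and $H_j$ is any law on $\mathbb H$.

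The $j$th *change* is the matrix $\theta_j=\mathrm E_{P_j^+}xx^\top-\mathrm E_{P_j^-}xx^\top$. It is the difference between the inlier covariance operators, standardized by $\Gamma$.

**Condition 2.** We have $\|\theta_j\|\le1/2$ for all $j$. Moreover, there are $K\ge1$ and $p_0\in[2,\infty]$ such that, under each $P_j^\pm$,
$$\|x^\top Bx-\mathrm E\,x^\top Bx\|_p\le Kp\|B\|$$
for every finitely supported matrix $B$ and every finite $p\in[2,p_0]$.

The moment bound holds with $p_0=\infty$ and $K=\sqrt2\,t$ for every Gaussian law with covariance at most $t\Gamma$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), it also holds when $x$ is a bounded linear image of independent, uniformly sub-Gaussian variables. The bound on $\theta_j$ is what we mean by a *local* change. In the Gaussian benchmark below, it says that a single curve does not reveal on which side of the change it lies.

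Throughout, $c$ and $C$ are positive constants that depend only on $K$, and
$$L=\log n,\qquad p=\min(p_0,L),\qquad \lambda=p\,n^{1/p}.$$
If $p_0=\infty$, then $\lambda=eL$.

### 2.2 Gaussian benchmarks

For a symmetric matrix $\theta$ with $\|\theta\|\le1/2$, let $\mathcal N_\theta$ be the centered Gaussian law whose coordinates have covariance $I+\theta$.

**Definition 2.1.** Let $v\in(0,1]$ and $s\ge3$. An *$(n_0,v,s)$-test* is a measurable map $\phi:\mathbb H^{n_0}\to[0,1]$ whose expectation under $\mathcal N_0^{\otimes n_0}$ is at most $e^{-s}$. It *detects* $\theta$ if its expectation under $(v\mathcal N_\theta+(1-v)\mathcal N_0)^{\otimes n_0}$ is at least $1/4$. Its *effective size* is $\bar n=\lceil v^2n_0\rceil$.

The main case is $v=1$. There, $\phi$ is any test for clean Gaussian data with a known null covariance. Smaller values of $v$ will give us lower bounds.

**Lemma 2.1.** *For every $(n_0,v,s)$-test there are an integer $d$ and $q$-linear forms $T_q$ on $\mathbb R^{d\times d}$, for $1\le q\le10\bar n$, with $\|T_q\|\le1$ and the following property. If the test detects $\theta$, then $\bar n\le11v^2n_0$, and for some $q$,*
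$$|T_q(\theta,\dots,\theta)|^{2/q}\ge10^{-4}\,\frac{\max(q,s)}{\bar n}.\tag{2.1}$$
*Here $\theta$ is restricted to its first $d$ rows and columns.*

None of our bounds depends on $d$.

### 2.3 Changepoint methodology

Fix a test and its forms $T_q$. Replace each observation by $z=(x,G)$, where $x$ holds its first $d$ coordinates and $G$ is an independent $d\times d$ matrix of standard normal variables. The core of the procedure is a *separator*. It receives a left and a right block of $N$ observations, and returns either a set or nothing.

**Labels.** Draw independent uniform signs $Y_1,\dots,Y_N$. Let $Z_i$ be the $i$th observation of the right block if $Y_i=1$, and of the left block otherwise. Reserve $\lceil N/2\rceil$ of the pairs $(Z_i,Y_i)$ for validation. From the rest, form $J=\lceil5L\rceil$ disjoint batches. Each batch consists of a *pool* and a *working sample*, both of size $M=\lfloor N/(4J)\rfloor$.

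**Rankings.** Do the following for every batch, every $q\le\min(10\bar n,M)$, and every tuple $(x^{(1)},\dots,x^{(q)})$ of coordinate vectors from the pool. Split the working sample into $q$ groups $(Z_{ji},Y_{ji})_{i\le m}$ of size $m=\lfloor M/q\rfloor$. For $z=(x,G)$, put
$$W_j(z)=xx^\top-x^{(j)}x^{(j)\top}+G.$$
Let $\kappa(z_1,\dots,z_q)$ be $T_q(W_1(z_1),\dots,W_q(z_q))$, clipped at $\pm(30K\lambda)^q$. Draw independent variables $\eta_{ji}\sim\mathrm{Unif}[0,1]$ and $\xi_{ji}\sim N(0,1)$, and form the signed measures
$$\mu_j=\sum_{i\le m}Y_{ji}\eta_{ji}\delta_{Z_{ji}},\qquad \tilde\mu_j=\sum_{i\le m}\xi_{ji}\delta_{Z_{ji}}.$$
A measure written as an argument of $\kappa$ denotes integration in that argument. For each $j\le q$, rank the curves by
$$h_j(z)=\kappa(\mu_1,\dots,\mu_{j-1},z,\tilde\mu_{j+1},\dots,\tilde\mu_q).$$
The *candidates of order $q$* are all the resulting sets $\{h_j\ge h_j(Z_{ji})\}$ and $\{h_j\le h_j(Z_{ji})\}$. There are at most $2JM^{q+1}\le n^{q+1}$ of them.

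**Selection.** For a set $A$, define
$$a(A)=\Pr(Z\in A),\qquad \tau(A)=\mathrm E[Y1_A(Z)],\qquad \gamma(A)=|\tau(A)|/\sqrt{a(A)},$$
with $0/0=0$. Let $\hat a,\hat\tau,\hat\gamma$ be the empirical versions on the validation sample. Put $\epsilon_q=C_0\sqrt{qL/N}$, where the universal constant $C_0$ is fixed in the proof of Lemma A.5. Maximize $\hat\gamma(A)-100\epsilon_q$ over all $q$ and all candidates $A$ of order $q$. Return the maximizer if the maximum is positive, and nothing otherwise.

**Changepoint estimates.** Divide time into blocks $B_i=((i-1)N,iN]$. Flag $i$ if the separator returns a set on $(B_{i-1},B_{i+1})$. Join flags at distance at most two into clusters, and let $\hat\ell$ be the number of clusters.

For the first flag $i$ of the $j$th cluster, run the separator on $(B_{i-2},B_{i+2})$. If it returns $A$, set
$$\hat k_j\in\operatorname*{argmin}_{(i-2)N\le k\le(i+1)N}\ \operatorname{sign}(\hat\tau(A))\sum_{(i-2)N<t\le k}\big(1_A(z_t)-\hat a(A)\big),\tag{2.2}$$
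where $z_t$ is the observation at time $t$. If it returns nothing, or if these blocks do not exist, set $\hat k_j=iN$.

The procedure uses $\phi,\Gamma,K,p_0$ and $N$. It does not use $w$ or any of the underlying laws.

## 3 Theoretical results

### 3.1 The number of changepoints is unknown

**Theorem 3.1.** *Apply the procedure of Section 2.3 with any $(n_0,v,s)$-test.*

1. *If $\ell=0$, then $\Pr(\hat\ell=0)\ge1-1/n$, whatever the law of the data.*
2. *Suppose that Conditions 1 and 2 hold, that the test detects every $\theta_j$, and that*
$$\frac{C\,\bar n\lambda^2L^3}{w^2}\le N\le\frac{\Delta_n}{10}.\tag{3.1}$$
*Then, for all $y>0$,*
$$\Pr\Big(\hat\ell=\ell,\ \ \max_{j\le\ell}|\hat k_j-k_j|\le Cy\,\frac{\bar n}{s}\,\frac{\lambda^2L}{w^2}\Big)\ge1-6\ell e^{-y}-\frac1n .$$

The theorem covers every $w>0$ and allows the changes to be much smaller than the proportion of outliers. The inlier covariances need not be identifiable. As the proof of Corollary 3.1 shows, a Gaussian estimator with error $r_0$ yields a test with $\bar n/s$ of order $r_0$.

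**Remark 3.1.** Consider all changes of norm $\rho\le1/2$ in the first $d$ coordinates. For clean Gaussian data with $n_0\ge Cd/\rho^2$, estimate $\theta$ from the last quarter of the sequence. The score $x^\top\hat\theta x$ has a mean jump of order $\rho^2$ and a variance of order $\rho^2+d^2/n_0$. Its CUSUM therefore has error of order $\rho^{-2}+d^2/(n_0\rho^4)$. For $p_0=\infty$ and up to logarithms, our procedure then needs spacing $d/(w^2\rho^2)$ and, with $N$ of order $\Delta_n$, has error
$$\frac1{w^2\rho^2}+\frac{d^2}{w^4\rho^4\Delta_n}.$$

**Remark 3.2.** For $p_0<\infty$ the theorem loses a factor of order $n^{2/p_0}$. Some polynomial loss is necessary when $p_0=2$. Take two laws on $\{1,\dots,d\}$ that share half their mass, spread over $d^{2/3}$ points, and spread the other half over disjoint sets of $d/4$ points. After a random relabeling, distinguishing them from two equal laws takes order $d^{2/3}$ observations (Valiant, 2011; Batu et al., 2013).

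Now map the point $i$ to $\pm cd^{1/4}$ times the $i$th coordinate vector. Conditions 1 and 2 hold with $w=1/2$ and $p_0=2$. The change is diagonal with constant norm, so a chi-squared test detects it from order $d^{1/2}$ Gaussian observations.

**Remark 3.3.** A depth ranking can miss a covariance change even without outliers. Take two segments of equal length, with laws related by the reflection $X(t)\mapsto X(1-t)$. The pooled population multivariate functional halfspace depth is invariant under this reflection, with or without derivatives. It therefore has the same law in both segments.

### 3.2 The number of changepoints is known

We now compare minimax rates for a single change. Fix $K\ge3$, $p_0=\infty$, $w\in(0,1]$, and any nonempty set $\mathcal D$ of symmetric matrices of norm at most $1/2$. We consider two models.

- In the *Gaussian model*, the law changes from $\mathcal N_0$ to $\mathcal N_\theta$ with $\theta\in\mathcal D$. The null law is $\mathcal N_0$.
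- In the *contaminated model*, the two laws are any pair that satisfies Conditions 1 and 2 with change in $\mathcal D$. The null law is arbitrary.

In both models the change occurs at some $k\in[n/4,3n/4]$. Call $(n,r)$ *attainable* if some estimator has $\Pr(|\hat k-k|\le r)\ge0.9$ throughout the model. Say that $n$ *suffices for detection* if some test has both error probabilities at most $0.04$ throughout the model.

**Corollary 3.1.** *Let $n_0$ and $r_0$ be integers with $1\le r_0\le n_0/12$.*

1. *If $(n_0,r_0)$ is attainable in the Gaussian model, then $(n,\,Cw^{-2}r_0\log^3n)$ is attainable in the contaminated model whenever $n\ge Cw^{-2}n_0\log^5n$.*
2. *If $(n_0,r_0)$ is attainable in the contaminated model, then $(n,\,Cw^{2}r_0\log^3n)$ is attainable in the Gaussian model whenever $n\ge Cw^{2}n_0\log^5n$.*

*The same two relations between $n_0$ and $n$ hold for the sample sizes that suffice for detection.*

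Thus, for every $\mathcal D$, the two models have the same rates after time is rescaled by $w^2$, up to logarithms. To this accuracy, the least favorable outliers are simply Gaussian curves that do not take part in the change.

The general procedure is not computationally efficient, and we do not know whether its logarithms are needed. For Hilbert–Schmidt separation and Gaussian inliers, there is a test with neither drawback, and it also covers nonlocal changes. From two blocks of $2m$ curves, form labeled curves $(X_i,Y_i)_{i\le2m}$ as in Section 2.3. For $b>0$, put
$$U=\sum_{i\le m<j\le 2m}Y_iY_j\cos\frac{\langle X_i,X_j\rangle}{3b}.$$

**Theorem 3.2.** *Let $\alpha\in(0,1/3)$, and reject when $|U|>m/\sqrt\alpha$. This test has level $\alpha$ whenever the two blocks are samples from a common law.*

*Suppose instead that the blocks have laws $wN(0,\Sigma_\pm)+(1-w)H$, where $H$ is arbitrary, $\|\Sigma_\pm\|\le b$ and $\|\Sigma_+-\Sigma_-\|\ge\rho$. Then the power is at least $1-\alpha$ provided that*
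$$m\ge C_\alpha\,\frac{b^2}{w^2\rho^2}.$$
*If $\rho\le b/2$ and $m\le c_\alpha b^2/(w^2\rho^2)$, no test has both properties. The constants depend only on $\alpha$.*

For covariances bounded by $2I$ in dimension $d$, we may take $b^2=4d$. For every fixed $w$, this gives the clean Gaussian rate $d/\rho^2$ of Cai and Ma (2013).

## A Proofs

We begin by extracting the multilinear forms from the benchmark.

**Proof of Lemma 2.1.** First keep only $d$ coordinates, for any finite $d$. Let $\mathrm{He}_j(x)$ be the Hermite tensors, defined by
$$e^{u^\top x-\|u\|^2/2}=\sum_{j\ge0}\langle u^{\otimes j},\mathrm{He}_j(x)\rangle/j!.$$
For $B\in(\mathbb R^{d\times d})^{\otimes q}$, put $\mathcal H_qB=\langle B,\mathrm{He}_{2q}\rangle/(2^qq!)$. The maps $\mathcal H_q$ have orthogonal ranges in $L^2(\mathcal N_0)$, and
$$\|\mathcal H_qB\|_2^2\le\frac{(2q)!}{4^q(q!)^2}\|B\|^2\le\|B\|^2 .$$
We have $d\mathcal N_\theta/d\mathcal N_0=\sum_{q\ge0}\mathcal H_q\theta^{\otimes q}$. Indeed, both sides integrate $e^{u^\top x-\|u\|^2/2}$ to $e^{u^\top\theta u/2}$, for every $u$.

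The likelihood ratio of $n_0$ observations from $v\mathcal N_\theta+(1-v)\mathcal N_0$ is therefore $\sum_{q\ge0}\mathcal K_q\theta^{\otimes q}$, where
$$\mathcal K_q=\sum_{q_1+\dots+q_{n_0}=q}v^{\#\{i:\,q_i>0\}}\,\mathcal H_{q_1}\otimes\dots\otimes\mathcal H_{q_{n_0}} .$$
All these summands have mutually orthogonal ranges. Hence $\|\mathcal K_q\|_{\rm op}^2\le\beta_q$, where
$$\sum_{q\ge0}\beta_qt^q=\Big(1+\frac{v^2t}{1-t}\Big)^{n_0},\qquad\text{so that}\qquad \beta_q\le t^{-q}e^{2\bar nt}\quad(0<t\le1/2).\tag{A.1}$$

Taking $t=1/4$ shows that the likelihood ratio has second moment at most $(1+v^2/3)^{n_0}$. This bound does not depend on $d$ or $\theta$. By martingale convergence, it also holds when all coordinates are kept.

If $\phi$ detects $\theta$, its power exceeds its level by at least $1/5$. Cauchy–Schwarz gives $(1+v^2/3)^{n_0}\ge1.04$. Thus $v^2n_0\ge0.1$ and $\bar n\le11v^2n_0$.

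Replace $\phi$ by its null conditional expectation given the first $d$ coordinates of each observation. This preserves the level. By Cauchy–Schwarz and the uniform second moment bound, we can fix $d$ so that the power changes by at most $0.01$ for every $\theta$.

Let $\tilde T_q=\mathcal K_q^*\phi$. Since $\phi^2\le\phi$, we have $\|\tilde T_q\|^2\le e^{-s}\beta_q$. For a detected $\theta$,
$$\sum_{q\ge1}\langle\tilde T_q,\theta^{\otimes q}\rangle\ge0.24-e^{-3}\ge0.19 .$$
By (A.1) with $t=1/2$, the terms with $q>10\bar n$ contribute at most
$$e^{-3/2}e^{\bar n}\sum_{q>10\bar n}2^{-q/2}\le0.05 .$$
So some $q\le10\bar n$ has $\langle\tilde T_q,\theta^{\otimes q}\rangle\ge2^{-q}/10\ge20^{-q}$. By (A.1) with $t=q/(20\bar n)$, we also have $\beta_q\le(23\bar n/q)^q$.

Set $T_q=\tilde T_q/\|\tilde T_q\|$, or $T_q=0$ if $\tilde T_q=0$. For the order just found,
$$|T_q(\theta,\dots,\theta)|^{2/q}\ge\frac{qe^{s/q}}{9200\,\bar n}\ge10^{-4}\,\frac{\max(q,s)}{\bar n}.\qquad\square$$

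The next three lemmas collect the probability bounds that we need.

**Lemma A.1.** *Let $p\ge2$. Let $W_1,\dots,W_q$ be independent random vectors with $\|\langle u,W_j\rangle\|_p\le D\|u\|$ for all $u$. Then $\|T(W_1,\dots,W_q)\|_p\le D^q\|T\|$ for every $q$-linear form $T$.*

**Proof.** Let $(u_l)$ be an orthonormal basis. Condition on $W_1,\dots,W_{q-1}$, and then use the triangle inequality in $L^{p/2}$. This gives
$$\|T(W_1,\dots,W_q)\|_p^2\le D^2\sum_l\|T(W_1,\dots,W_{q-1},u_l)\|_p^2 .$$
The claim follows by induction. $\square$

**Lemma A.2.** *Let $V$ be a real random variable with mean $\mu\ne0$.*

1. *If $\operatorname{Var}V\le C\sigma^2$ and $V$ has a density bounded by $1/\sigma$, then $\mathrm E\log^+|\mu/V|\le C'$, where $C'$ depends only on $C$.*
2. *If $V=\mu+\sum_ib_i\zeta_i$, where the $b_i$ are arbitrary constants and the $\zeta_i$ are independent and uniform on $[-1,1]$, then $\mathrm E\log^+|\mu/V|\le1$.*

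**Proof.** For item 1, put $r=|\mu|/\sigma$ and let $\varepsilon\le1/2$. The density bound and Chebyshev's inequality give
$$\Pr(|V|\le\varepsilon|\mu|)\le\min(2\varepsilon r,\,4C/r^2)\le(16C)^{1/3}\varepsilon^{2/3}.$$

For item 2, the sum is either zero or has a symmetric log-concave density, which is nonincreasing on $[0,\infty)$. For $\varepsilon<1$, the interval $[(1-\varepsilon)|\mu|,(1+\varepsilon)|\mu|]$ therefore has probability at most $\frac12\cdot\frac{2\varepsilon}{1+\varepsilon}$. By symmetry, $\Pr(|V|\le\varepsilon|\mu|)\le\varepsilon$.

In both cases, set $\varepsilon=e^{-t}$ and integrate over $t>0$. $\square$

**Lemma A.3.** *Let $(Z_i,Y_i,\eta_i)_{i\le m}$ be i.i.d., where $\eta_i\in[0,1]$ has mean $\bar\eta$ and is independent of $(Z_i,Y_i)$. Let $A$ be a set that is fixed, or that depends on only one specified triple. Put*
$$\hat a=\frac1m\sum_i1_A(Z_i),\qquad\hat\tau=\frac1m\sum_i\eta_iY_i1_A(Z_i),\qquad\hat\gamma=|\hat\tau|/\sqrt{\hat a}.$$
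*There is a universal constant $C$ such that, for $y\ge1$ and $\epsilon=C\sqrt{y/m}$, with probability at least $1-4e^{-y}$,*
$$\max(|\hat a-a|,\,|\hat\tau-\bar\eta\tau|)\le\epsilon\sqrt a+\epsilon^2,\qquad|\hat\gamma-\bar\eta\gamma|\le\epsilon .$$

**Proof.** The summands are bounded by one and have second moments at most $a$. Bernstein's inequality bounds both deviations by $C(\sqrt{ay/m}+y/m)$. If $A$ depends on one triple, condition on that triple; it adds at most $2/m$ to each deviation.

On this event, $|\sqrt{\hat a}-\sqrt a|\le C\sqrt{y/m}$. Note that $|\tau|\le a$ and $|\hat\tau|\le\hat a$. If $a\le y/m$, then both $\gamma$ and $\hat\gamma$ are at most $C\sqrt{y/m}$. Otherwise $\hat a\le Ca$, and
$$|\hat\gamma-\bar\eta\gamma|\le\frac{|\hat\tau-\bar\eta\tau|}{\sqrt a}+\sqrt{\frac{\hat a}{a}}\,\big|\sqrt{\hat a}-\sqrt a\big|\le C\sqrt{y/m}.\qquad\square$$

We now show that each batch has a good chance of producing a useful candidate. This is the only lemma in which the outliers appear.

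**Lemma A.4.** *Let the two blocks be samples from $wP^\pm+(1-w)H$, where $P^\pm$ satisfy Condition 2 with change $\theta$. Suppose that $q\le10\bar n$ satisfies (2.1) and that the lower bound in (3.1) holds. Then, with probability at least $1/2$, a given batch produces a candidate $A$ of order $q$ with*
$$\gamma(A)\ge\frac{cw}{\lambda}\sqrt{\frac{\max(q,s)}{\bar nL}} .\tag{A.2}$$

**Proof.** Write $T=T_q$ and $g=|T(\theta,\dots,\theta)|^{1/q}$. Attach to each labeled observation a latent inlier indicator $I\sim\mathrm{Bernoulli}(w)$, independent of $Y$. An inlier has law $P^\pm$ according to its label. An outlier has law $H$ and is independent of its label.

By (3.1), the quantities $Mw/q$ and $mw/L$ exceed any prescribed constant, and $m\ge cN/(qL)$. By Chernoff's bound, with probability at least $0.98$ the pool contains $q$ inliers and
$$\sum_{i\le m}I_{ji}\eta_{ji}\ge mw/4\qquad\text{for all }j\le q.\tag{A.3}$$
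We follow the candidates for which $x^{(1)},\dots,x^{(q)}$ are the first $q$ inliers of the pool. In Steps 1 and 2, we condition on all the indicators and all the $\eta_{ji}$, on the event just described.

*Step 1: no tuple of inliers is clipped.* Let $\bar\Sigma$ be the mean of $xx^\top$ under $(P^++P^-)/2$. For an inlier and $2\le p'\le p$, Condition 2 gives
$$\|\langle u,xx^\top-\bar\Sigma\rangle\|_{p'}\le(Kp'+1/4)\|u\| .\tag{A.4}$$
Hence $\|\langle u,W_j(Z_{ji})\rangle\|_p\le3Kp\|u\|$ whenever $I_{ji}=1$. These matrices are independent for different $j$. By Lemma A.1 and Markov's inequality, a given tuple of inliers is clipped with probability at most
$$\Big(\frac{3Kp}{30K\lambda}\Big)^{pq}\le\frac{n^{-q}}{100}.$$
There are at most $n^q$ tuples. Let $\mu_j^{\rm in}$ be the part of $\mu_j$ carried by inliers. With probability at least $0.99$,
$$\kappa(\mu_1^{\rm in},\dots,\mu_q^{\rm in})=T(V_1,\dots,V_q),\qquad V_j=\sum_iI_{ji}Y_{ji}\eta_{ji}W_j(Z_{ji}).\tag{A.5}$$

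*Step 2: the inlier statistic is large.* The $V_j$ are independent, and $\mathrm EV_j=\frac12(\sum_iI_{ji}\eta_{ji})\,\theta$. Fix $u\neq0$ and put $\sigma^2=\|u\|^2\sum_iI_{ji}\eta_{ji}^2$. Write
$$W_j(z)=(xx^\top-\bar\Sigma)-(x^{(j)}x^{(j)\top}-\bar\Sigma)+G.$$
By (A.4) with $p'=2$, each of the three resulting parts of $\langle u,V_j\rangle$ has variance at most $C\sigma^2$. For the second part, this uses that the signs $Y_{ji}$ are uniform and independent of $x^{(j)}$. The third part is $N(0,\sigma^2)$ and is independent of the others. Thus $\langle u,V_j\rangle$ has a density bounded by $1/\sigma$.

Starting from $T(\mathrm EV_1,\dots,\mathrm EV_q)$, replace $\mathrm EV_j$ by $V_j$ for $j=1,\dots,q$ in turn. Given $V_1,\dots,V_{j-1}$, the new value has the form $\langle u,V_j\rangle$, and its mean is the previous value. Item 1 of Lemma A.2 gives
$$\mathrm E\log^+\left|\frac{T(\mathrm EV_1,\dots,\mathrm EV_q)}{T(V_1,\dots,V_q)}\right|\le Cq .$$
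By Markov's inequality and (A.3), with probability at least $0.99$,
$$|T(V_1,\dots,V_q)|\ge(cmwg)^q .\tag{A.6}$$

*Step 3: the outliers do not cancel it.* Now condition on all the observations, all the indicators, and the weights $Y_{ji}\eta_{ji}$ of the inliers. The weights of the outliers are then independent and uniform on $[-1,1]$.

Replace $\mu_j^{\rm in}$ by $\mu_j$ for $j=1,\dots,q$ in turn. Each replacement adds a linear combination of the outlier weights of group $j$. Its coefficients are fixed once the earlier groups are given. Item 2 of Lemma A.2 shows that, when the numerator is nonzero,
$$\mathrm E\log^+\left|\frac{\kappa(\mu_1^{\rm in},\dots,\mu_q^{\rm in})}{\kappa(\mu_1,\dots,\mu_q)}\right|\le q .$$
Apply Markov's inequality and combine the result with (A.5) and (A.6). With unconditional probability at least $0.95$,
$$|\kappa(\mu_1,\dots,\mu_q)|\ge(cmwg)^q .\tag{A.7}$$

*Step 4: some score is correlated with the labels.* For $0\le j\le q$, put
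$$U_j=\kappa(\mu_1,\dots,\mu_j,\tilde\mu_{j+1},\dots,\tilde\mu_q).$$
Let $D_j^2=\sum_ih_j(Z_{ji})^2$. Then
$$U_j=\sum_iY_{ji}\eta_{ji}h_j(Z_{ji}),\qquad U_{j-1}=\sum_i\xi_{ji}h_j(Z_{ji}).$$
Given everything except $(\xi_{ji})_{i\le m}$, the variable $U_{j-1}$ is $N(0,D_j^2)$. By downward induction, on $\{U_q\ne0\}$ all the $U_j$ and $D_j$ are almost surely nonzero. Moreover,
$$\mathrm E\sum_{j\le q}1\{D_j>0\}\log^+\frac{D_j}{|U_{j-1}|}\le Cq.$$
Since $\kappa$ is clipped, $\mathrm EU_0^2\le m^q(30K\lambda)^{2q}$, whatever the outliers are. Two applications of Markov's inequality, together with (A.7), show that with probability at least $0.9$,
$$\prod_{j=1}^q\frac{|U_j|}{D_j}=\frac{|U_q|}{|U_0|}\prod_{j=1}^q\frac{|U_{j-1}|}{D_j}\ge\Big(\frac{c\sqrt m\,wg}{\lambda}\Big)^q .$$
On this event, some $j$ has $|U_j|/D_j\ge c\sqrt m\,wg/\lambda$.

*Step 5: passing to a level set.* For each of the $2m$ candidates built from $h_j$, compute the statistic $\hat\gamma$ of Lemma A.3 on group $j$, with weights $\eta_{ji}$. Let $S_j$ be the largest value. Let $f_1\ge\dots\ge f_m$ be the ordered values of the positive part of $h_j$ on that group. Integrating over level sets gives
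$$\Big|\sum_iY_{ji}\eta_{ji}h_j^+(Z_{ji})\Big|\le S_j\sqrt m\int_0^\infty\sqrt{\#\{i:f_i>t\}}\,dt=S_j\sqrt m\sum_if_i\big(\sqrt i-\sqrt{i-1}\big).$$
The same bound holds for the negative part. Since $\sqrt i-\sqrt{i-1}\le i^{-1/2}$, Cauchy–Schwarz gives
$$|U_j|\le S_jD_j\sqrt{2m(1+\log m)}.$$
For the index found in Step 4, it follows that $S_j\ge cwg/(\lambda\sqrt L)$.

For each fixed $j$, the function $h_j$ is independent of group $j$. Given $h_j$, each of its candidates depends on one observation of that group. Apply Lemma A.3 with $y=3L$ to all $2qm\le n$ candidates. Outside an event of probability $4n^{-2}\le0.04$, the candidate that attains $S_j$ satisfies
$$\frac{\gamma(A)}2\ge S_j-C\sqrt{\frac Lm}\ge\frac{cwg}{\lambda\sqrt L}-CL\sqrt{\frac qN}.$$
By (2.1) and (3.1), the second term is at most half the first, once the constant in (3.1) is large enough. Inserting (2.1) gives (A.2). $\square$

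**Lemma A.5.** *Suppose that each of the two blocks is an i.i.d. sample. With probability at least $1-4n^{-3}$, any set $A$ returned by the separator satisfies*
$$\tau(A)\ne0,\qquad\operatorname{sign}\hat\tau(A)=\operatorname{sign}\tau(A),\qquad|\hat a(A)-a(A)|\le|\tau(A)|/2 .\tag{A.8}$$
*Under the assumptions of Lemma A.4, with probability at least $1-5n^{-3}$, the separator returns a set that satisfies (A.8) and*
$$\gamma(A)^2\ge\frac{cw^2s}{\bar n\lambda^2L}.\tag{A.9}$$

**Proof.** The candidates are independent of the validation sample. Apply Lemma A.3 with $\eta\equiv1$ and $y=(q+5)L$ to every candidate of order $q$. Choose $C_0$ so that the resulting $\epsilon$ is at most $\epsilon_q$. There are at most $n$ orders and at most $n^{q+1}$ candidates of order $q$. All the conclusions therefore hold together with probability at least $1-4n^{-3}$.

On this event, a returned set of order $q$ has $\sqrt a\ge\gamma\ge99\epsilon_q$. The errors in $\hat a$ and $\hat\tau$ are then at most $2\epsilon_q\sqrt a\le2|\tau|/99$. This proves (A.8).

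The batches are independent. With probability at least $1-2^{-J}\ge1-n^{-3}$, one of them produces a candidate $A^*$, of the order $q$ in Lemma A.4, that satisfies (A.2). By (3.1), we have $101\epsilon_q\le\gamma(A^*)/2$. The penalized criterion at $A^*$ is therefore at least $\gamma(A^*)/2>0$. At every candidate the criterion is at most $\gamma$. So a set is returned, and it has $\gamma\ge\gamma(A^*)/2$. This gives (A.9). $\square$

**Proof of Theorem 3.1.** If two blocks have the same law, then $\tau\equiv0$, and (A.8) says that nothing is returned. A union bound over the blocks proves item 1.

For item 2, we may suppose that the separator is run on every pair $(B_{i-1},B_{i+1})$ and every pair $(B_{i-2},B_{i+2})$. Apply Lemmas 2.1 and A.5 to each pair in which neither block straddles a changepoint. All the conclusions hold together with probability at least $1-1/n$. We work on this event.

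If $i$ is flagged, then $(i-2)N<k_j<(i+1)N$ for some $j$. Each $k_j$ allows at most three consecutive values of $i$. It also produces a flag, at an index with $(i-1)N\le k_j\le iN$. Since $\Delta_n\ge10N$, flags that belong to different changepoints are more than two apart. Hence $\hat\ell=\ell$.

Fix $j$ and one of its at most three admissible indices $i$. The blocks $B_{i-2}$ and $B_{i+2}$ have laws $\nu^j$ and $\nu^{j+1}$. They are independent of the observations in (2.2). Condition on the output of the separator on these two blocks, and suppose that it satisfies (A.8) and (A.9). By symmetry, take $\tau>0$.

The set $A$ has probability $a-\tau$ before the change and $a+\tau$ after it. For $t>k_j$, the variable $V_t=1_A(z_t)-\hat a$ has mean at least $\tau/2$ and variance at most $2a$. It differs from its mean by at most one. With $u=\tau/(8a)\le1$,
$$\mathrm Ee^{-uV_t}\le\exp(-u\tau/2+2au^2)=e^{-\gamma^2/32}.$$
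If $\hat k_j>k_j+D$, then $\sum_{k_j<t\le k_j+l}V_t\le0$ for some $l>D$. The process
$$\exp\Big(-u\sum_{k_j<t\le k_j+l}V_t+l\gamma^2/32\Big)$$
is a nonnegative supermartingale in $l$. By the maximal inequality, this event has probability at most $e^{-D\gamma^2/32}$. The same bound holds to the left of $k_j$.

Take $D=32y/\gamma^2$ and use (A.9). A union bound over the two sides, the three indices and the $\ell$ changepoints completes the proof. $\square$

**Proof of Corollary 3.1.** Consider the model in which the law changes from $\mathcal N_0$ to $v\mathcal N_\theta+(1-v)\mathcal N_0$, with $\theta\in\mathcal D$. Suppose that $(n_0,r_0)$ is attainable in it. We construct a $(500n_0,v,3n_0/r_0)$-test that detects every $\theta\in\mathcal D$.

Let $k'=\lceil n_0/4\rceil$ and $k''=k'+2r_0+1\le3n_0/4$. Build a *frame* by simulating positions $1,\dots,k'$ from $\mathcal N_0$ and filling positions $k''+1,\dots,n_0$ from the sample. A block of $2r_0+1$ observations completes the frame. Say that the block *votes* if the estimator, applied to the completed sequence, is at most $k'+r_0$.

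Let $\pi_0$ be the probability of a vote, given the frame, for a block drawn from $\mathcal N_0$. This is a known function of the frame. Take $R=150\lceil n_0/r_0\rceil$ further blocks from the sample. Reject if $\pi_0\le0.4$ and at least half of these blocks vote. This uses at most $500n_0$ observations. By Hoeffding's inequality, the level is at most $e^{-R/50}\le e^{-3n_0/r_0}$.

Under the alternative, let $\pi_1$ be the conditional probability that a block from the sample votes. A null block places the change at $k''$, and a sample block places it at $k'$. Hence $\mathrm E\pi_0\le0.1$ and $\mathrm E(1-\pi_1)\le0.1$. By Markov's inequality, $\pi_0\le0.4$ and $\pi_1\ge0.6$ hold together with probability at least $1/2$. The power is thus at least $\frac12(1-e^{-R/50})\ge1/4$.

By Lemma 2.1, this test has $\bar n\le Cv^2n_0$ and $\bar n/s\le Cv^2r_0$. We apply Theorem 3.1 with $N=\lfloor n/40\rfloor$ and $y=5$.

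For item 1, take $v=1$ and apply the theorem to the contaminated model. For item 2, note that the contaminated model contains the model above with $v=w$, through the choice $P^-=H=\mathcal N_0$ and $P^+=\mathcal N_\theta$. Apply the theorem to the Gaussian model, whose inlier proportion is one.

Finally, a detection test on $n_0$ observations becomes an $(n_0,v,3)$-test once the observations before the change are simulated. The same two applications of Theorem 3.1, rejecting when $\hat\ell\ge1$, prove the statements about detection. $\square$

**Proof of Theorem 3.2.** If the blocks have a common law, the labels are independent of the curves. Then $\mathrm EU^2\le m^2$, and Chebyshev's inequality gives the level.

For the power, put $t=1/(3b)$, $D=\Sigma_+-\Sigma_-$ and $\Sigma_u=\Sigma_-+uD$. For $u,u'\in[0,1]$ and independent $X\sim N(0,\Sigma_u)$ and $X'\sim N(0,\Sigma_{u'})$,
$$F(u,u'):=\mathrm E\cos(t\langle X,X'\rangle)=\mathrm Ee^{-t^2\langle X,\Sigma_{u'}X\rangle/2}=\det(I+t^2\Sigma_u\Sigma_{u'})^{-1/2}.$$
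Jensen's inequality gives $F\ge e^{-1/18}$. Let $R=(I+t^2\Sigma_u\Sigma_{u'})^{-1}$, so that $\|R-I\|_{\rm op}\le1/8$. Differentiation yields
$$\frac{\partial_u\partial_{u'}F}{F}=-\frac{t^2}2\operatorname{tr}(RD^2)+\frac{t^4}2\operatorname{tr}(R\Sigma_uDRD\Sigma_{u'})+\frac{t^4}4\operatorname{tr}(RD\Sigma_{u'})\operatorname{tr}(R\Sigma_uD).$$
The right side is at most
$$t^2\|D\|^2\Big(-\frac7{16}+\frac34\cdot\frac{81}{64}\cdot\frac19\Big).$$
Hence $\partial_u\partial_{u'}F\le-0.3\,t^2\rho^2$.

The law $H$ cancels from the difference of the two block laws. The mean $\psi$ of a summand of $U$ therefore satisfies
$$\psi=\frac{w^2}4\int_0^1\!\!\int_0^1\partial_u\partial_{u'}F\,du\,du',\qquad|\psi|\ge\frac{w^2\rho^2}{120\,b^2}.$$

Hoeffding's decomposition gives $U/m=m\psi+S+S'$. Here $\mathrm E(S')^2\le1$, and $S$ is a sum of $2m$ i.i.d. centered variables bounded by two. The outliers can make $\sigma^2=\operatorname{Var}S$ large, so we use two bounds. For $1\le y\le m|\psi|/2$, the Chebyshev and Berry–Esseen inequalities give
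$$\Pr(|m\psi+S|\le y)\le\min\Big(\frac{4\sigma^2}{m^2\psi^2},\,\frac{Cy}\sigma\Big)\le C\Big(\frac y{m|\psi|}\Big)^{2/3}.$$
Take $y=(1+\sqrt2)/\sqrt\alpha$. Since $\Pr(|S'|>\sqrt{2/\alpha})\le\alpha/2$, the probability of acceptance is at most $\alpha$ once $m|\psi|$ exceeds a constant that depends only on $\alpha$.

For the lower bound, let $e$ be a unit vector. Take $\Sigma_-=b\,e\otimes e$, $\Sigma_+=(b-\rho)\,e\otimes e$ and $H=N(0,\Sigma_-)$. The chi-squared divergence of the right law from the left law is
$$w^2\big\{(1-\rho^2/b^2)^{-1/2}-1\big\}\le w^2\rho^2/b^2 .$$
If $mw^2\rho^2/b^2$ is small enough, the data are within total variation distance $1/3$ of two samples from the left law. No test can then have both error probabilities at most $\alpha$. $\square$
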